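# ℓ₀ Sparsifying Transform Learning: Optimal Hardness of Approaching a Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifying transforms are commonly learnt by alternating between two closed-form steps. Ravishankar and Bresler showed that, from any initialization, the iterates approach the set of fixed points of this alternation. We show that this guarantee has no polynomial-time version, for their algorithm or any other, unless every problem in the local search class PLS can be solved in polynomial time. For each fixed $\gamma>0$, it is PLS-hard to compute a matrix within relative Frobenius distance $1-\gamma$ of the transform of some fixed point, however poor that fixed point may be. The zero matrix attains relative distance 1, so the threshold is exact. The result holds at sparsity one, for all positive regularization weights, and for orthonormal transforms. We also show that computing an approximately stationary pair is PLS-complete.

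## I. Introduction

The transform model describes a signal $y\in\mathbb R^n$ by requiring $Wy$ to be nearly sparse. Sparse coding in this model is a thresholding operation, whereas it is NP-hard in the synthesis model. To learn a square transform from training data $Y\in\mathbb R^{n\times N}$, Ravishankar and Bresler [1], [2] consider

$$
\text{(P0)}\quad \min_{W,X}\ g(W,X)=\|WY-X\|_F^2+\lambda\big(\xi\|W\|_F^2-\log|\det W|\big)\quad\text{s.t. }\|X_i\|_0\le s\ \ \forall i,
$$

where $\lambda=\lambda_0\|Y\|_F^2$. Algorithm A1 of [1] minimizes exactly over $W$ and $X$ in turn. Without any assumption on the data, its iterates are bounded and their accumulation points are fixed points. Convergence is fast in the experiments of [1], but no rate is proved.

Later work has established convergence for related schemes [3], local linear rates under generative models [4], [5], and efficient recovery from random sparse data [6]. On the negative side, globally optimal synthesis dictionary learning is NP-hard [7]. These results leave open whether the assumption-free guarantee of [1] can be made efficient. That guarantee asks for little, since any fixed point will do.

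The closest lower bounds concern other problems. Predicting the particular output of Lloyd's method is PSPACE-complete [8]. Finding a Hartigan–Wong local optimum for $k$-means is PLS-complete [9], as is finding approximate second-order stationary points under constraints [10]. Getting near a local minimizer is NP-hard for quadratic programs [11] and trigonometric polynomials [12]. Each of these asks for more than an arbitrary first-order point. The distinction between an almost-fixed point and a point near a fixed point is studied in [13].

This paper makes the following contributions.

- We show that it is PLS-hard to find a matrix having any fixed positive correlation with the transform of some fixed point of (P0).
- We deduce that the best constant relative distance to the fixed points attainable in polynomial time is the trivial value 1, unless all of PLS is solvable in polynomial time.
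- We show that finding an $\varepsilon$-stationary pair is PLS-complete, although Algorithm A1 finds one in $O(\varepsilon^{-2})$ iterations.

The proof must control every fixed point, and must turn exponentially small differences between coefficients into changes of almost all rows of $W$. The switch and display blocks of Section III do this. Several other ingredients have earlier sources. Simulating circuits by decreasing weights is standard in local search [14], [15], and our check bits follow [16]. The chain of cells in Appendix A is inspired by downward self-reducibility [17]. Protecting a witness by a list-decodable code appears in [18].

Section II states the computational problems and gives upper bounds. Section III constructs the training data, and Section IV presents the hardness results. Section V concludes. The hardness proofs are in the appendices.

## II. Problem Formulations and Properties

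Throughout, $\lambda_0$ and $\xi$ are fixed positive rationals, and $Y\ne0$. A feasible pair $(W,X)$ is a *fixed point* if each of $W$ and $X$ minimizes $g$ when the other is held fixed. It is *$\varepsilon$-stationary* if each $X_i$ is a best $s$-term approximation of $WY_i$ and

$$
\|\nabla_Wg\|_F=\big\|2(WY-X)Y^T+2\lambda\xi W-\lambda W^{-T}\big\|_F\le\varepsilon\lambda. \tag{1}
$$

Fixed points are $\varepsilon$-stationary for every $\varepsilon\ge0$. Both notions are invariant under signed row permutations, and under a common scaling of $Y$ and $X$.

Theorem 1 of [1] also asserts local minimality of the accumulation points. We do not use that part. Its proof needs $\operatorname{tr}G-\log|\det(I+G)|\ge0$ for small $G$, which fails for nonzero skew-symmetric $G$.

The class PLS [19] consists of the problems of finding a local optimum when an initial solution, the cost, and an improving neighbor can all be computed in polynomial time. We use three published facts.

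- **F1** [15]. For a graph on $m$ vertices with nonnegative integer edge weights, let $\Phi(\chi)$ be the weight of the cut $\chi\in\{0,1\}^m$. Finding a *locally maximal* cut, one that no single vertex flip improves, is PLS-complete.
- **F2** [20]. For each fixed prime power $M>2$ there is a polynomial-time computable code $C:\{0,1\}^m\to\{1,\dots,M\}^\ell$ with the following property. Given any word, one can list in polynomial time all messages whose codewords agree with it in at least $2\ell/M$ positions.
- **F3** [21]. Iterated addition and comparison of binary integers have fan-in-two circuits of logarithmic depth, constructible in polynomial time.

**Proposition 1.** *Let $0<\varepsilon\le1$. Started from an orthonormal matrix divided by $\sqrt{2\xi}$, together with its sparse code, Algorithm A1 reaches an $\varepsilon$-stationary pair in $O(\varepsilon^{-2})$ iterations. Given $s$ and rational $Y,\varepsilon$ in binary, finding an $\varepsilon$-stationary pair is in PLS.*

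*Proof.* Suppose $\|W^{-1}\|_2\le B$ with $B\ge1$. Within distance $1/(2B)$ of $W$, the map $\nabla_Wg/\lambda$ has Lipschitz constant $H=2/\lambda_0+2\xi+4B^2$. If (1) fails, a step of length $\varepsilon/H$ against the gradient therefore lowers $g/\lambda$ by at least $\varepsilon^2/(2H)$.

The update in [1, Proposition 1] has the form $W=AL^{-1}$, where $LL^T=YY^T+\lambda\xi I$ and all singular values of $A$ are at least $\sqrt{\lambda/2}$. Thus $B$ can be taken constant along the iterates. The exact update does at least as well as the gradient step. The initial transform minimizes the regularizer, so the total decrease of $g/\lambda$ is at most $1/(2\xi\lambda_0)$. This proves the first claim.

For the second, put $F(W)=\min_Xg(W,X)/\lambda$. On $\{F\le F(I)+1\}$, the regularizer bounds $\|W\|_2$ and $\|W^{-1}\|_2$ by $2^{O(n)}$. The step above then lowers $F$ by at least $4\tau$, where $\tau=\varepsilon^22^{-O(n)}<1/2$. Round the step to a dyadic grid at a loss of at most $\tau$, and use as cost a rational approximation of $F$ with error at most $\tau$. Polynomially many bits suffice for both. The nonsingular grid matrices of cost at most that of $I$ form a PLS instance, and its local optima, with their sparse codes, are $\varepsilon$-stationary. ∎

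## III. Construction of the Training Data

Fix a rational $\gamma\in(0,1]$. Put $\nu=\gamma^2/32$, let $M\ge8/\nu^3$ be a power of two, and let $C$ be the code of F2.

Put $k=M^{2M}$. For $1\le c\le M$, let $O_c$ be a Kronecker product of $M$ matrices of order $M^2$, where factor $c$ is a Hadamard matrix divided by $M$ and the others are identities. These $k\times k$ matrices are rational and orthonormal, and

$$
|(O_cO_{c'}^T)_{ij}|\le 1/M\qquad(c\ne c'). \tag{2}
$$

We will force almost all rows of every fixed point to consist of copies of these bases, spelling out the codeword of a locally maximal cut.

### A. Threshold Systems

A *threshold system* consists of vectors $f_i\in\mathbb Q^d$ and numbers $b_i\in\mathbb Q$, for $1\le i\le P$. For $\sigma\in\{0,1\}^P$, write $x(\sigma)=\sum_i\sigma_if_i$. We call $\sigma$ a *solution* if, for every $i$,

$$\sigma_i=1\iff f_i\cdot x(\sigma)>b_i.$$

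**Proposition 2.** *From a weighted graph one can compute in polynomial time a threshold system, a rational $\Delta\in(0,1]$, and indices $i(j,c)$ for $j\le\ell$ and $c\le M$, such that:*

*(a) $\sum_i\|f_i\|_2\le1/2$, $|b_i|\le1$, and $|f_i\cdot x(\sigma)-b_i|\ge\Delta$ for all $i$ and $\sigma$.*

*(b) For every solution $\sigma$ there is a locally maximal cut $\chi^*$ such that $\sigma_{i(j,c)}=0$ exactly when $C(\chi^*)_j=c$.*

The proof is in Appendix A.

### B. Blocks of Training Signals

We list signals $y_i$ with weights $\mu_i$. The matrix $Y_0$ has columns $\sqrt{\mu_i}\,y_i$. Its $n-1$ coordinates are divided into blocks, and vectors in a block are extended by zeros. Signals are listed block by block, in the following order.

*1) Base block.* Its coordinate vectors are $r,h,e_1,\dots,e_d$, and the $f_i$ lie in the span of the last $d$. The list begins with $r$ at weight $\omega^{-2}$, then $h$ at weight 1, and then the signals

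$$v_i=(1+\omega b_i)r+h+f_i,\qquad 1\le i\le P,$$

each at weight $\omega$. Next come $e_1,\dots,e_d$. From $e_1$ onward, through all blocks, successive signals have weights $\zeta,\zeta^2,\zeta^3,\dots$

*2) Switch blocks.* A switch has a dimension $K$, an input vector $t$ in the earlier blocks, and parameters $\alpha>0$ and $0<\delta\le1$ with $(K-1)\alpha^2\le\delta/2$. Its first signal is

$$(1-\delta/4)\,t+u,\qquad u=(1,\alpha,\dots,\alpha)\in\mathbb R^K. \tag{3}$$

Its $K$ coordinate vectors follow. Its *output* is the all-ones vector of the block.

Let $a\ge5$ be the least odd integer with $2^{-a}\le\omega\Delta/4$. For each $i=i(j,c)$ we build a chain of switches, each taking the previous output as input. The first input is

$$t_i=v_i/(1+\omega b_i+\omega\Delta/4). \tag{4}$$

The chain starts with switches having $K=2$, $\alpha=4\delta$, and $\delta=2^{-a},2^{-a+1},\dots,2^{-5}$. It ends with a switch having $\delta=1/16$, $K=1+32R^2$ and $\alpha=1/(32R)$, where $R=8k$. The chain has even length $a-3$. Call its last output $t_{j,c}$.

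*3) Display blocks.* For each position $j\le\ell$ there are $J$ blocks of dimension $k$. Each has the signals

$$t_{j,c}/(2k)+o,\qquad 1\le c\le M,\quad o\text{ a row of }O_c, \tag{5}$$

with $o$ placed in that block. We take $J=\lceil16n_1/\gamma^2\rceil$, where $n_1-1$ is the total dimension of the base and switch blocks.

*4) Fillers.* Every switch or display block ends with additional signals lying in that block. If its dimension is $K$, these are $K$ passes through all points of $(4nK)^{-1}\mathbb Z^K$ with norm in $[1/2,2]$.

### C. Parameters and Size

The instance is

$$Y=\operatorname{diag}(\Lambda,Y_0),\qquad s=1,\qquad\varepsilon=\Lambda^{-3}. \tag{6}$$

The numbers $\omega^{-1},\zeta^{-1},\Lambda$ are powers of four, chosen in this order. Their exponents are sufficiently large polynomials in the size of the graph, as required in Appendix B.

All blocks except the base have bounded dimension. Hence $n$ and $N$ are polynomial in the size of the graph and $\log(1/\omega)$, and they do not depend on $\zeta$ or $\Lambda$. The matrix $Y$ is rational, has full row rank, and is computable in polynomial time. Scaling makes it integral.

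## IV. Main Hardness Results

### A. Result for Problem (P0)

**Theorem 1.** *Fix $\lambda_0,\xi$ and $\gamma$, and let (6) be the instance built from a weighted graph. Suppose a nonzero rational matrix $\hat W$ satisfies*

$$\langle\hat W,W\rangle\ge\gamma\|\hat W\|_F\|W\|_F \tag{7}$$

*for some $\varepsilon$-stationary pair $(W,X)$, for example a fixed point. Then a locally maximal cut can be computed from $\hat W$ and the graph in polynomial time.*

The proof is in Appendix B. The pair $(W,X)$ need not be known. Since its rows may be permuted and negated, (7) measures correlation after the best alignment of atoms.

If $\|\hat W-W\|_F\le(1-\gamma)\|W\|_F$, then the cosine between the two matrices is at least $\sqrt{2\gamma-\gamma^2}\ge\gamma$. This gives the following.

**Corollary 1.** *For every fixed $\theta\in(0,1)$, it is PLS-hard to find $\hat W$ with $\|\hat W-W\|_F\le\theta\|W\|_F$ for some fixed point $(W,X)$ of (P0). For $\theta=1$, the answer $\hat W=0$ is always valid.*

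Taking $\hat W=W$ in Theorem 1 and using Proposition 1 gives a second consequence.

**Corollary 2.** *Finding an $\varepsilon$-stationary pair of (P0), with $\varepsilon$ in binary, is PLS-complete even for $s=1$.*

Suppose that PLS is not solvable in polynomial time. Then no method has running time polynomial in the data size and $\log(1/\varepsilon)$. Moreover, every polynomial-time implementation of Algorithm A1 has inputs on which its output is nearly orthogonal to the transform of every fixed point. Better initialization or acceleration cannot prevent this.

### B. Result for Orthonormal Transforms

As $\lambda\to\infty$ with $\xi=1/2$, Algorithm A1 becomes alternating minimization of $\|WY-X\|_F^2$ subject to $W^TW=I$ and the sparsity constraints [1, Proposition 2]. This is also orthonormal dictionary learning.

**Theorem 2.** *Theorem 1 and Corollary 1 hold for the fixed points of the orthonormal problem.*

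Appendix B proves both theorems together.

## V. Conclusions

Both steps of transform learning are cheap and exact, yet obtaining any constant correlation with one of their common fixed points is as hard as general local search. An efficient guarantee of proximity to the fixed points must therefore restrict the instances, unless PLS is tractable.

Our results are worst-case statements. The hard data have exponential dynamic range, and the hardness concerns the location of the transform rather than the objective value. We have not treated fixed sparsity levels $s\ge2$ or the penalized problem (P1) of [1].

## Appendix A: Proof of Proposition 2

In a threshold system, setting $\sigma_i=1$ adds $\|f_i\|^2$ to its own test, so each bit tends to keep its value. We first build a network with margins large enough to tolerate this effect, and then simulate it.

### A. A Network with Large Margins

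A *network* is a multilinear quadratic polynomial in Boolean variables, split into a left and a right side, in which every product joins opposite sides. The partial derivative in a variable $v_i$ is its *field*,

$$\phi_i=c_i+\sum_jA_{ij}v_j.$$

Its *load* is $D_i=|c_i|+\sum_j|A_{ij}|$. A state is *stable* if $v_i=1$ exactly when $\phi_i>0$.

**Lemma 1.** *One can construct in polynomial time a network, and a number $\kappa$ whose inverse is a polynomially bounded integer, such that $|\phi_i|\ge\kappa D_i>0$ in all states. In every stable state, designated left variables hold the bits $[C(\chi^*)_j\ne c]$ for a locally maximal cut $\chi^*$.*

*Proof.* Let the total edge weight be less than $2^L$, with $L\ge1$. Let $S(\chi)$ be the first improving neighbor of $\chi$, or $\chi$ if there is none.

*Cells.* There are $T=2L$ cells. Cell $t$ has a *flag* $p_t$ and an increment $a_t=2^{L-\lceil t/2\rceil}$. These satisfy

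$$a_{t+1}+a_{t+2}\ge a_t,\qquad a_{T-1}=a_T=1,\qquad \sum_ta_t>\max\Phi. \tag{8}$$

By F3, a circuit $V_t$ of logarithmic depth, with inputs $\chi,p_1,\dots,p_{t-1}$, tests whether

$$\Phi(\chi)\ge\theta_t:=a_t+\sum_{t'<t}p_{t'}a_{t'}.$$

Cell $t$ has a *data bit* for each bit of $\chi$ and each gate of $V_t$. Acceptance is expressed by $k_t$ constraints, each on at most three data bits and earlier flags: every gate is correct, and the output is 1. For each constraint and each pattern satisfying it, the cell has a *check bit* $z$. Data bits and check bits are together called *register bits*.

The *buffer* of the cell consists of $m$ gates computing $p_t\wedge\chi_i$ from its flag and data bits. Let $\chi^*$ be the buffer of the last cell with flag 1, or the zero cut if there is none.

*Guidance.* The *source* of cell $t$ is the buffer of cell $t+2$ if $t\le T-2$, and is $S(\chi^*)$ otherwise. Evaluating $V_t$ on the source and the flags gives a *target* value for each data bit. The target of a check bit is 1 exactly when its pattern agrees with this evaluation.

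By F3, each target is computed from buffers and flags by a formula of logarithmic depth and polynomial size. We add a separate formula for each register bit, and attach the bit to its root as a COPY gate. The flag and buffer of cell $t$ are read only by formulas of cells $t'\ge t-2$. Finally, an *output circuit* computes the designated bits from the flags and buffers.

Flags and data bits are on the left. Check bits and buffers are on the right. Inserting COPY gates puts each gate opposite its inputs and puts the designated bits on the left.

*Weights.* An AND, COPY or NOT gate $v$ of weight $w$ contributes, respectively,

$$wv(2v'+2v''-3),\qquad wv(2v'-1),\qquad wv(1-2v'),$$

where $v',v''$ are its distinct inputs. This adds an odd multiple of $w$ to the field of $v$, positive exactly when the correct value is 1. It changes the field of an input by at most $2w$, and not at all when $v=0$.

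Choose a polynomially bounded integer $Z\ge16$ that exceeds the number of variables outside the output circuit. Choose it also to exceed $4^D$, where $D$ is the largest formula depth, counting the register bit. Put $F_t=Z^{-2t}$. Cell $t$ contributes

$$
F_tp_t\Big(2\sum_zz-2k_t+1\Big)-4F_t\sum_zz\,\operatorname{mis}(z). \tag{9}
$$

Here the affine function $\operatorname{mis}(z)$ counts the variables that disagree with the pattern of $z$.

The buffer gates of cell $t$ have weight $F_{t+1}$. Its register bits have COPY weight $F_{t+5}$, and formula gates at distance $j$ from them have weight $4^jF_{t+5}$. The output gates, in topological order, have weights starting at $F_{T+1}/16$ and decreasing by factors of eight.

*Margins.* The following bounds hold in every state.

- For a formula or output gate of weight $w$, the gates reading it change its field by at most $w/2$.
- The same holds for a buffer gate. Formulas contribute at most $2Z^2F_{t+3}=2F_{t+2}$, and the output circuit at most $F_{t+1}/4$.
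- The field of $p_t$ is an odd multiple of $F_t$, plus terms of total magnitude at most $4ZF_{t+1}+F_t/4\le F_t/2$.
- The field of a register bit is $\pm F_{t+5}$ plus a multiple of $2F_{t+1}$, so its magnitude is at least $F_{t+5}$.

Flags and register bits of cell $t$ have load at most $5ZF_t$. Every other gate has load at most eight times its weight. Thus $\kappa=Z^{-12}$ works.

*Stable states.* In a stable state, the margins force all buffer, formula and output gates to be correct. They also force $p_t=1$ exactly when $\sum_zz\ge k_t$. By (9), a check bit with a mismatch has negative field, so at most one check bit per constraint is active. Hence $p_t=1$ implies that all constraints hold, and that the buffer is a cut of weight at least $\theta_t$.

We claim that $p_t=1$ whenever the source of cell $t$ has weight at least $\theta_t$. Suppose instead that $p_t=0$. Then the buffer is zero, and neither the flag nor the buffer affects the fields of the register bits.

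Check bits with target 0 have negative field and vanish. Any active check bit therefore pushes the data bits toward their targets, as do the COPY terms. So all data bits equal their targets. The $k_t$ check bits with target 1 now have no mismatch and are active. This forces $p_t=1$, a contradiction.

By (8), not all flags equal 1. Let $t$ be the last index with $p_t=0$. If $t\le T-2$, its source has weight at least $\theta_{t+2}\ge\theta_t$, contrary to the claim. Thus $t\ge T-1$, and the claim gives

$$\Phi(S(\chi^*))<\theta_t\le1+\sum_{t'}p_{t'}a_{t'}\le1+\Phi(\chi^*).$$

Cut weights are integers, so $\chi^*$ is locally maximal. ∎

### B. Simulation by a Threshold System

Use one coordinate $e_j$ for each right variable $j$. Choose a power of two $m_j$, possibly with negative exponent, such that $2D_j/\kappa\le m_j^2<8D_j/\kappa$. Put $B=8/\kappa^2$.

Each left variable $i$ becomes one threshold bit, and each right variable $j$ becomes $B$ threshold bits indexed by $1\le l\le B$:

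$$
f_i=\sum_j\frac{A_{ij}}{m_j}e_j,\quad b_i=-c_i,\qquad
f_{j,l}=\frac{m_j}{B}e_j,\quad b_{j,l}=\frac{m_j^2(l-\frac12)}{B^2}-\frac{c_j}{B}.
$$

Consider a solution $\sigma$, with $x=x(\sigma)$. Set $v_i=\sigma_i$ on the left, which determines the right fields $\phi_j$. With $s_j=\sum_l\sigma_{j,l}$, we have

$$f_{j,l}\cdot x-b_{j,l}=\frac{m_j^2}{B^2}\Big(s_j+\frac{B\phi_j}{m_j^2}-l+\frac12\Big),\qquad \frac{B|\phi_j|}{m_j^2}\ge1.$$

If $\phi_j>0$, all bits with $l\le s_j+1$ equal 1, which forces $s_j=B$. If $\phi_j<0$, all bits with $l\ge s_j$ equal 0, which forces $s_j=0$. Thus $v_j=s_j/B$ is Boolean and agrees with its field.

Moreover, $|x_j/m_j-v_j|\le D_j/m_j^2\le\kappa/2$. For a left variable, $f_i\cdot x-b_i$ therefore differs from $\phi_i$ by at most $\kappa D_i/2$, and has the same sign. Hence $v$ is stable, and Lemma 1 gives (b).

This argument used only that strictly positive tests give 1 and strictly negative tests give 0. Let $D_0$ be a common denominator of the system. All tests take values in $D_0^{-2}\mathbb Z$. Adding $D_0^{-2}/2$ to every threshold thus preserves (b) and keeps every test at least $D_0^{-2}/2$ from zero. Scaling the vectors by a small positive rational, and the thresholds by its square, gives (a). ∎

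## Appendix B: Main Hardness Proof

We establish the following properties in order.

1. A stationary transform is close to a scaled orthonormal one satisfying a balance condition.
2. The base block solves the threshold system.
3. Each block is spanned by its own rows of the transform.
4. The display blocks spell out $C(\chi^*)$.
5. A correlated matrix can be decoded.

Put $\eta=\zeta^N$. Let $Q$ be an orthonormal matrix of order $n-1$ with rows $q_j$, and let $\pi$ assign a row to each signal. We call $(Q,\pi)$ *balanced* if, for all $i,j,l$,

$$|q_{\pi(i)}\cdot y_i|\ge\|Qy_i\|_\infty-\eta, \tag{10}$$

$$
\Big|\sum_{\pi(i)=j}\mu_i(q_j\cdot y_i)(q_l\cdot y_i)-\sum_{\pi(i)=l}\mu_i(q_j\cdot y_i)(q_l\cdot y_i)\Big|\le\eta. \tag{11}
$$

**Lemma 2.** *Let $(W,X)$ be $\varepsilon$-stationary for (6), and put $U=\sqrt{2\xi}\,W$. Up to a signed row permutation, $\|U-\operatorname{diag}(1,Q)\|_F\le\eta$ for a balanced pair $(Q,\pi)$. The same holds with $U=W$ at a fixed point of the orthonormal problem.*

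*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $n,N,\omega^{-1},\eta^{-1}$ and independent of $\Lambda$. Put $Z=UY$, $X'=\sqrt{2\xi}X$ and $E=Z-X'$. Condition (1) becomes

$$EY^T/(\lambda\xi)+U-U^{-T}=O(\varepsilon). \tag{12}$$

Take the inner product with $U$. Since $\langle E,Z\rangle=\|E\|_F^2\ge0$, we get $U=O(1)$. Since $\|E\|_F\le\|U\|_2\|Y\|_F$, (12) also gives $U^{-1}=O(1)$. Multiplying (12) by $U^T$ yields

$$EZ^T/(\lambda\xi)+UU^T-I=O(\varepsilon). \tag{13}$$

Its skew-symmetric part gives

$$X'Z^T-ZX'^T=O(\lambda\varepsilon)=O(\Lambda^{-1}). \tag{14}$$

Number the extra coordinate 0, and permute rows so that the extra signal is coded by row 0. Then $1/|U_{00}|=O(1)$. Entry $(0,l)$ of (14) gives $U_{l0}=O(\Lambda^{-2})$ for $l\ne0$.

It follows that $EZ^T=O(1)$, so (13) gives $UU^T=I+O(\Lambda^{-2})$. Hence $U=\operatorname{diag}(\pm1,Q)+O(\Lambda^{-2})$, where $Q$ is the polar factor of the lower right block. For large $\Lambda$, no other signal has its largest coefficient in row 0.

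Let $\pi$ record the supports of the other columns of $X$. Thresholding and (14) give (10) and (11) with errors $O(\Lambda^{-1})$. Choose $\Lambda$ to make all these errors at most $\eta$.

At an orthonormal fixed point, $WW^T=I$, and optimality of $W$ makes $X(WY)^T$ symmetric. The argument from (14) onward therefore applies. ∎

Fix a balanced pair. From now on, $O(\cdot)$ hides only factors polynomial in $n$ and $N$. Since these are polynomial in the graph size and $\log(1/\omega)$, we may choose $\omega$ so that every $O(\omega)$ term below is much smaller than $\Delta$ and $1/n$. We also take $\zeta\le\omega^2$.

Call a signal a *leader* if it is the first one assigned to its row. All signals have norm between $1/2$ and a constant, so $\|Qy_i\|_\infty\ge1/(2\sqrt n)$. By (10), a signal whose coefficients on all previously used rows are at most $1/(4\sqrt n)$ in magnitude is a leader.

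If $y_i$ is a leader of weight at most $\zeta$, and row $l$ is not used by any of the first $i$ signals, then

$$q_l\cdot y_i=O(\zeta). \tag{15}$$

Indeed, in (11) for rows $\pi(i)$ and $l$, all other weights, and also $\eta$, are at most $\zeta\mu_i$.

We also use a dimension count. Let $P_V$ be the projection onto a subspace $V$. Since $\sum_j\|P_Vq_j\|^2=\dim V$, any set $\mathcal J$ of $\dim V$ rows satisfies

$$\sum_{j\in\mathcal J}\operatorname{dist}(q_j,V)^2=\sum_{j\notin\mathcal J}\|P_Vq_j\|^2. \tag{16}$$

**Lemma 3.** *There is a solution $\sigma$ of the threshold system such that the vectors (4) satisfy $\|Qt_i\|_\infty\le1$ if $\sigma_i=0$, and $\|Qt_i\|_\infty\ge1+2^{-a}$ if $\sigma_i=1$. The base block has exactly $d+2$ leaders, and their rows are within $O(\zeta)$ of the block.*

*Proof.* Let row 1 code $r$. By (11), $q_l\cdot r=O(\omega^2)$ for $l\ne1$. After a sign change, $q_1=r+O(\omega^2)$. Hence $h$ is a leader, say of row 2. Now (11) gives $q_l\cdot h=O(\omega)$ for $l>2$, so we may take $q_2=h+O(\omega)$.

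For $l>2$ we have $|q_l\cdot v_i|\le1/2+O(\omega)$. Thus $v_i$ is assigned to row 1 or row 2. Put $\sigma_i=1$ in the second case and $\sigma_i=0$ in the first. Write $x=x(\sigma)$ and $|\sigma|=\sum_i\sigma_i$.

By (11), every row $l>2$ has inner product $O(\zeta)$ with both

$$\bar r=(q_1\cdot r)r+\omega^3\sum_i(1-\sigma_i)(q_1\cdot v_i)v_i=r+O(\omega^2)$$

and

$$\bar h=(q_2\cdot h)h+\omega\sum_i\sigma_i(q_2\cdot v_i)v_i=(1+\omega|\sigma|)h+\omega|\sigma|r+\omega x+O(\omega^2).$$

Here we used $q_2\cdot h=1+O(\omega^2)$ and $q_2\cdot v_i=1+O(\omega)$. Subtracting the $q_1$ component of $\bar h$ and normalizing gives $q_2=h+\omega x+O(\omega^2)$. Therefore

$$q_1\cdot v_i=1+\omega b_i+O(\omega^2),\qquad q_2\cdot v_i=1+\omega f_i\cdot x+O(\omega^2).$$

These errors, and $\eta$, are at most $\omega\Delta/8$. By (10) and Proposition 2(a), $\sigma$ is a solution. Dividing by the denominator in (4) gives the stated bounds on $\|Qt_i\|_\infty$.

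Suppose that $e_1,\dots,e_{j-1}$ are leaders. By (15) and the estimates above, the rows still unused have projection $O(\omega)$ on $\operatorname{span}(r,h,e_1,\dots,e_{j-1})$. By (16), the used rows are within $O(\omega)$ of this span. Hence $e_j$ is also a leader.

The rows unused at the end of the block have inner product $O(\zeta)$ with $\bar r,\bar h,e_1,\dots,e_d$. These vectors form a basis of the block within $O(\omega)$ of an orthonormal basis. A last application of (16) completes the proof. ∎

For the remaining blocks, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive error $\tau$. After the base block, $\tau=O(\zeta)$. Each further block needs a bounded number of estimates linear in the errors, so it multiplies $\tau$ by at most a fixed polynomial in $n,N$. Thus $\tau\le(nN)^{O(n)}\zeta$ throughout. We choose $\zeta$ to make this much smaller than $2^{-a}$ and $\gamma/n^2$.

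**Lemma 4.** *Each block $E$ has exactly $\dim E$ leaders. Their rows lie approximately in $E$, and all other rows are approximately orthogonal to $E$. Suppose a leader in a switch or display block has component $u$ in that block, approximately orthogonal to the rows of the block's earlier leaders. Then its row is $\approx\pm u/\|u\|$.*

*Proof.* We use induction on the blocks, starting from Lemma 3. Call the rows of earlier blocks *old*. Write a signal of $E$ as $t+u$, with $t$ in earlier blocks and $u\in E$. Its coefficient is $\approx q\cdot t$ on an old row $q$, and $\approx q\cdot u$ on any other row.

Let it be the $j$th leader of $E$, and let $q_{(1)},\dots,q_{(j)}$ be the rows of the first $j$ leaders. By (10) and (15),

$$u\approx\sum_{l\le j}(q_{(l)}\cdot u)\,q_{(l)},\qquad |q_{(j)}\cdot u|\ge\frac1{4\sqrt n}.$$

Solving for $q_{(j)}$ shows inductively that it lies approximately in $E$. It also proves the last assertion. The rows are orthonormal, so there are at most $\dim E$ leaders.

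Suppose that a filler pass begins with fewer than $\dim E$ leaders. Some unit vector of $E$ is orthogonal to their rows, and the pass contains a point within $1/(8n)$ of it. Unless a new leader occurs earlier in the pass, this point has coefficients of magnitude $\lesssim1/(8n)$ on all used rows, and is itself a leader.

Thus the $\dim E$ passes bring the count to $\dim E$. The assertion about the other rows follows from (16). ∎

We say that $t$ *carries the bit $\beta$ with ratio $\rho$* if either $\beta=0$ and $\|Qt\|_\infty\lesssim1$, or $\beta=1$ and $\|Qt\|_\infty\gtrsim\rho$.

**Lemma 5.** *If the input of a switch carries $\beta$ with ratio $1+\delta$, then its output carries $1-\beta$ with ratio $(1+(K-1)\alpha)/(1+\delta/4)$.*

*Proof.* Let $t'$ be the output. The vector $u$ in (3) has $\|u\|\le1+\delta/4$.

If signal (3) is a leader, its row is $\approx\pm u/\|u\|$, so $\|Qt'\|_\infty\gtrsim(1+(K-1)\alpha)/\|u\|$. If it is not a leader, each coordinate vector of the block is, in its turn, approximately orthogonal to all used rows. Each is then a leader, with row approximately equal to it up to sign. In that case $\|Qt'\|_\infty\approx1$.

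Suppose $\beta=1$. An old row gives (3) a coefficient of magnitude $\gtrsim(1-\delta/4)(1+\delta)\ge1+\delta/2$. Rows that are not old give $\lesssim1+\delta/4$. By (10), signal (3) is not a leader.

Suppose $\beta=0$. Old rows give magnitudes $\lesssim1-\delta/4$. If (3) were not a leader, it would be assigned to an old row, while the row of the first coordinate vector would give magnitude $\approx1$. This contradicts (10). ∎

**Lemma 6.** *Let $\chi^*$ be the cut associated with $\sigma$ by Proposition 2, and put $c_j=C(\chi^*)_j$. The rows belonging to any display block for position $j$ are, up to signs, approximately the rows of $O_{c_j}$.*

*Proof.* By Lemma 3, the input of each chain carries $\sigma_{i(j,c)}$ with ratio $1+2^{-a}$. Each two-dimensional switch raises the ratio from $1+\delta$ to $(1+4\delta)/(1+\delta/4)\ge1+2\delta$. The last switch raises it to $(1+R)/(1+1/64)\ge4k$. The chain has even length, so $t_{j,c}$ carries $\sigma_{i(j,c)}$ with ratio $4k$.

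For $c\ne c_j$, a signal (5) has a coefficient of magnitude $\gtrsim2$ on an old row, and $\lesssim1$ on all rows that are not old. It is not a leader.

Take the signals with $c=c_j$ in order. Each has magnitude $\lesssim1/(2k)$ on old rows and, by induction, $\approx0$ on the rows of the block's earlier leaders. By Lemma 4 the block is approximately spanned by $k$ rows, so some row gives it magnitude $\gtrsim1/\sqrt k$. It is therefore a leader, and its row is $\approx\pm o$. ∎

*Proof of Theorems 1 and 2.* Normalize so that $\|\hat W\|_F=1$. The comparisons below can be carried out rationally by squaring.

For a display block $E$, let $\hat W_E$ be the corresponding $n\times k$ column submatrix. Let $\Pi$ range over the $n\times k$ matrices whose columns are distinct coordinate vectors with arbitrary signs. There are at most $(2n)^k$ of these, so we can compute

$$s(E,c)=\max_\Pi\frac{\langle\hat W_E,\Pi O_c\rangle}{\sqrt k},\qquad \Gamma(j,c)=\sqrt{\frac{\ell}{J}}\sum_{E\text{ for position }j}s(E,c).$$

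By Lemmas 2, 4 and 6, $U$ is within Frobenius distance $\gamma/8$ of a matrix with unit columns whose display submatrices have the form $\Pi O_{c_j}$. In particular, $\|U\|_F\ge7\sqrt n/8$. By (7), the inner product of $\hat W$ with that matrix is at least $3\gamma\sqrt n/4$.

At most $\gamma^2n/16$ columns lie outside the display blocks, and they contribute at most $\gamma\sqrt n/4$. Since $n\ge\ell Jk$, we obtain

$$\sum_j\Gamma(j,c_j)\ge\gamma\ell/2. \tag{17}$$

For a fixed block $E$, the $M$ maximizing matrices $\Pi O_c/\sqrt k$ have unit norm. By (2), their pairwise inner products are at most $1/M$ in magnitude, so their Gram matrix has norm at most 2. Hence $\sum_cs(E,c)^2\le2\|\hat W_E\|_F^2$. The Cauchy–Schwarz inequality gives

$$\sum_{j,c}\Gamma(j,c)^2\le2\ell. \tag{18}$$

Mark $(j,c)$ if $\Gamma(j,c)\ge\gamma/4$. By (18), at most $\ell/\nu$ pairs are marked. The marked pairs contribute at least $\gamma\ell/4$ to (17). By Cauchy–Schwarz and (18), at least $\nu\ell$ of the true pairs $(j,c_j)$ are therefore marked.

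At most $\nu\ell/2$ positions have more than $2/\nu^2$ marks. So in at least $\nu\ell/2$ positions, the true symbol is among the first $\lfloor2/\nu^2\rfloor$ marked symbols.

For each $l\le2/\nu^2$, form the word that takes the $l$th marked symbol at each position, or an arbitrary symbol if there is none. One of these words agrees with $C(\chi^*)$ in at least $\nu^3\ell/4\ge2\ell/M$ positions. Applying F2 to all of them produces, in polynomial time, a list containing $\chi^*$. We test each listed cut and output one that is locally maximal. ∎

## References

[1] S. Ravishankar and Y. Bresler, "ℓ₀ sparsifying transform learning with efficient optimal updates and convergence guarantees," *IEEE Trans. Signal Process.*, 2015. arXiv:1501.02859.

[2] S. Ravishankar and Y. Bresler, "Learning sparsifying transforms," *IEEE Trans. Signal Process.*, 2013.

[3] C. Bao, H. Ji, and Z. Shen, "Convergence analysis for iterative data-driven tight frame construction scheme," *Appl. Comput. Harmon. Anal.*, 2015.

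[4] S. Ravishankar, A. Ma, and D. Needell, "Analysis of fast structured dictionary learning," *Inf. Inference*, 2020. arXiv:1805.12529.

[5] G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, "Simple alternating minimization provably solves complete dictionary learning," arXiv:2210.12816.

[6] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I, II," *IEEE Trans. Inf. Theory*, 2017.

[7] A. M. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Process. Lett.*, 2015.

[8] T. Roughgarden and J. R. Wang, "The complexity of the k-means method," *Proc. ESA*, 2016.

[9] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer, "Complexity of local search for Euclidean clustering problems," arXiv:2312.14916.

[10] A. Kontogiannis, I. Panageas, and V. Pollatos, "The computational complexity of avoiding strict saddle points in constrained optimization," arXiv:2604.02285.

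[11] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Program.*, 2022.

[12] D. E. Koh, T. Mundo, I. Sakos, and A. Varvitsiotis, "Training variational quantum algorithms is NP-hard, even locally," arXiv:2610.05128.

[13] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, 2010.

[14] M. W. Krentel, "On finding and verifying locally optimal solutions," *SIAM J. Comput.*, 1990.

[15] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, 1991.

[16] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, 1996.

[17] P. Harsha, D. Mitropolsky, and A. Rosen, "Downward self-reducibility in TFNP," *Proc. ITCS*, 2023.

[18] R. Kumar and D. Sivakumar, "Proofs, codes, and polynomial-time reducibilities," *Proc. IEEE Conf. Comput. Complexity*, 1999.

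[19] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, 1988.

[20] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," *Proc. STOC*, 2000.

[21] H. Vollmer, *Introduction to Circuit Complexity*. Springer, 1999.
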